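# Optimal Termination of Any Simulable Learning Process in Polynomial Time

Claude

*Autonomous unpublished manuscript*

*Abstract—* A learner that gives up too soon forfeits later rewards, and one that carries on too long wastes trials. The best compromise is the solution of an optimal stopping problem whose state is the entire learning history. We assume only that the history can be simulated forward from a checkpoint and that payoffs are bounded. In this generality, the guarantees known to us need a number of simulations that is exponential in the horizon $T$ or in a power of the inverse accuracy $1/\varepsilon$. We prove that $O(T\varepsilon^{-p})$ simulated steps suffice, where $p$ is an absolute constant. Within this cost one can estimate the optimal value, or run a termination rule whose expected payoff is within $\varepsilon$ of the optimum. Optimal stopping therefore has a fully polynomial randomized additive approximation scheme, with no assumption on dimension, smoothness or basis functions. The dependence on $T$ is optimal, while the exponent $p$ that we obtain is very large. As consequences, the best trade-off between Type I errors, Type II errors and learning time can be approached in polynomial time, as can the optimal allocation of effort among independent learning processes.

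*Keywords—error probability; martingale; nested simulation; optimal stopping; premature termination; reinforcement learning; termination condition*

## I. INTRODUCTION

Every run of a reinforcement learning (RL) algorithm has to be ended by some rule. Kuang and Leung [1] sought an account of this decision that is not tied to a particular algorithm. They studied the rule that gives up as soon as the negative rewards catch up with the positive ones. When positive rewards are $k$ times as numerous and the order is random, this rule errs with probability $2/(k+1)$. They asked for further mechanisms that limit such errors, and for a treatment of Type I and Type II errors together.

The general form of this question is optimal stopping [2]. Backward induction solves it in principle, but here the state includes the learner's parameters and all its observations, so states cannot be enumerated. Regression methods [3][4] avoid enumeration and are only as accurate as their basis functions allow. Random trees [5] and sparse sampling [6] need no structure, but their cost is exponential in the horizon $T$. Multilevel Monte Carlo [7] gives a cost close to $\varepsilon^{-2}$ for a fixed horizon, with constants exponential in $T$ [8][9]. It also gives a polynomial cost for a fixed discount factor, with an exponent that depends on that factor [10].

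The closest earlier work is that of Goldberg and Chen [11]. In the model used here, they obtain accuracy $\varepsilon$ at cost $\exp(O(\varepsilon^{-2}))\,T^{O(1/\varepsilon)}$, which is polynomial in $T$ for each fixed $\varepsilon$. Stochastic gradient methods for convex multistage problems [12] also depend mildly on the horizon, and they remain exponential in a power of $1/\varepsilon$. We know of no earlier bound for general optimal stopping that is polynomial in $T$ and $1/\varepsilon$ together.

This paper proves such a bound (Theorems 1 and 2). The main step uses coarse estimates of the optimal value to replace a stopping problem of size $N$ by an almost equivalent one of size $N^{5/6}$. Size measures both the number of decisions and the scale of the payoffs relative to the required accuracy. Repeating the step leaves a problem of constant size. The sizes fall so quickly that estimates which are $r$ times coarser than the target are needed only $r^{O(1)}$ times. A recursion on the accuracy then has polynomial cost.

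Several ingredients are borrowed. Subtracting a martingale from the payoff is the basis of the dual method [13][14] and of [11], and estimating its increments by inner simulation follows [15]. Using many coarse estimates and few fine ones is the multilevel principle [7][10]. Conditional probabilities of last visits are classical [16]. The contribution here is the size reduction and the recursion built on it.

## II. TERMINATION ERRORS AND THEIR REDUCTION IN POLYNOMIAL TIME

### A. Condition for Terminating a General Learning Process

A *process* of length $T$ is a sequence of random states $X_0,\dots,X_T$ in standard Borel spaces, where $X_t$ records the whole history up to time $t$. Terminating at time $t$ earns an observable payoff $Z_t=Z(X_t)\in[0,1]$. For example, $Z_t$ may be a rescaled score of the current policy less the cost of the trials so far.

A *call* to the simulator takes a state at a time $t<T$ and returns a fresh sample of the next state. Our algorithms only store states, pass them to the simulator and read their payoffs. *Cost* is the number of calls and arithmetic operations. We write $\mathbb E_t$ for conditional expectation given the state at time $t$.

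The optimal value $V_t=V(X_t)$ is defined by
$$V_T=Z_T,\qquad V_t=\max\{Z_t,\ \mathbb E_tV_{t+1}\}.\tag{1}$$
We use the following standard facts [2]. The process $V$ is a supermartingale, and it is a martingale up to $\tau^*=\min\{t:V_t=Z_t\}$. Moreover $V_0=\sup_\tau\mathbb E_0Z_\tau$, where the supremum is over stopping times and is attained by $\tau^*$.

Given a tolerance $\varepsilon$, a rule can err in two ways. It terminates *prematurely* if it stops when $V_t>Z_t+\varepsilon$. It terminates *late* if it continues when $V_t=Z_t$. Continuing the numbering of the two rules in [1], we consider the following.

**Rule III**: *At each time $t<T$, compute an estimate $\hat V_t$ of $V_t$ with accuracy $\varepsilon/2$. Terminate at the first time that $Z_t\ge\hat V_t-\varepsilon/2$, or at time $T$ if this never happens.*

The difficulty lies in computing $\hat V_t$, since (1) nests up to $T$ conditional expectations.

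We shall often attach a random *label* to each state, computed from that state, the earlier labels and fresh simulation. Given the current state, the labels so far are independent of the future of the unlabelled process. Conditional expectations of that future are therefore unchanged. Martingales, supermartingales and stopping times all remain so after labelling.

### B. Reducing the Number of Decision Times

Consider a process of length $n$ whose payoffs $Y_t$ lie in an interval of length $D$ that is known at time 0. Divide the interval into $K$ equal cells.

At each time $0<t<n$, simulate $K$ independent continuations from the current state. Run each until its payoff is next in the cell of $Y_t$, or until time $n$. *Mark* time $t$ if at least one continuation never returns to that cell. Times 0 and $n$ are always marked.

**Lemma 1.** The marking has the following properties.

(a) The expected number of marked times after 0 is at most $K^2$.

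(b) For every stopping time $\tau$ of the unmarked process, there is a stopping time $\tau'$ of the marked process that stops only at marked times and satisfies $\mathbb EY_{\tau'}\ge\mathbb EY_\tau-2D/K$.

(c) From any state, generating the rest of the path with its marks takes at most $n(K^2+1)$ calls in expectation, and never more than $n(Kn+1)$.

**Proof.** Let $q_t$ be the conditional probability, given the state at time $t$, that $t$ is the last visit to the cell of $Y_t$. In particular $q_n=1$. Given the path, the times $t\ge1$ are marked independently, with probabilities $1-(1-q_t)^K\le Kq_t$. Each cell has at most one last visit, so $\mathbb E\sum_tq_t\le K$. This proves (a).

For (b), let $\mathcal T$ be the set of times $t\ge\tau$ at which $Y_t$ is in the cell of $Y_\tau$. Let $\tau'$ be the first marked time in $\mathcal T$, or $n$ if there is none. Split the event that there is none according to the last element of $\mathcal T$, and condition on the state at that time. Its probability is then at most
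$$\mathbb E\sum_{t\in\mathcal T}q_t\prod_{u\in\mathcal T,\ u\le t}(1-q_u)^K\le\frac1K.$$
The inequality holds because $Kq(1-q)^K\le1-(1-q)^K$, after which the sum telescopes. The loss $Y_\tau-Y_{\tau'}$ is at most $D$ on this event and at most $D/K$ otherwise. This proves (b).

For (c), let $\rho_t$ be the time from $t$ to the next visit to the same cell, or to $n$ if there is none. A continuation from time $t$ has expected length $\mathbb E_t\rho_t$. The values of $\rho_t$ belonging to any one cell sum to at most $n$, so $\sum_t\rho_t\le Kn$. The continuations therefore take at most $K^2n$ calls in expectation, and the path itself takes at most $n$. The worst-case bound is immediate. ∎

Put $\sigma_0=0$, and let $\sigma_i$ be the $i$-th marked time after 0, or $n$ if there is none. The *thinned process of length $n'$* has as its $i$-th state the marked history up to $\sigma_i$, for $0\le i\le n'$. Its payoffs are $Y_{\sigma_i}$. Stopping at $\tau'\wedge\sigma_{n'}$ is a valid stopping rule for this process.

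### C. Reducing the Size of the Problem

Fix a starting state $x$ of the original process and a target accuracy $\delta$. In this subsection, payoffs and values are measured in units of $\delta$. The aim is thus to estimate $v=V(x)$ to within 1.

A *surrogate* is a process of some length $n$, possibly with a random initial state. Its state at time $t$ carries an original state $s_t$, a payoff $Y_t$ and a number $L_t$. Put
$$g_t=V(s_t)-L_t,\qquad U_t=Y_t+g_t.$$
We require that
$$g_t\ge0,\qquad U_0=v,\qquad U\text{ is a supermartingale}.\tag{2}$$
The algorithm has access to $s_t$, $Y_t$ and $L_t$. The quantities $g_t$ and $U_t$ appear only in the analysis.

The *defect* of a surrogate is $v-\sup_\tau\mathbb EY_\tau$, which is nonnegative by (2). A surrogate has *size $N$* if
$$n\le N,\qquad g_t\le N,\qquad |Y_{t+1}-Y_t|\le N.$$
The original process started at $x$, with $Y=L=Z$, is a surrogate of defect 0 and size $\max\{T,1/\delta\}$.

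If $g_t\le\eta$ throughout, then cutting a surrogate short costs little. For any stopping times $\tau$ and $\kappa$,
$$\mathbb EY_{\tau\wedge\kappa}\ge\mathbb EY_\tau-\eta\,\mathbb P(\tau>\kappa).\tag{3}$$
Indeed, optional stopping gives
$$\mathbb E[Y_\tau;\tau>\kappa]\le\mathbb E[U_\tau;\tau>\kappa]\le\mathbb E[U_\kappa;\tau>\kappa]\le\mathbb E[Y_\kappa+\eta;\tau>\kappa].$$

Now let $N\ge N_*:=2^{720}$, put $\eta=N^{1/60}$, and let $\ell\ge1$ be an integer. We use two kinds of estimate.

- A *value estimate* at an original state $s$ uses a *coarse routine*, meaning any routine that returns $V(s)$ to within $\eta/2$ with probability at least $3/4$. We take the median of $8\ell+1$ independent runs and subtract $\eta/2$. The target interval is $[V(s)-\eta,\,V(s)]$.
- A *mean estimate* concerns the mean $\mu$ of a simulable variable that is bounded by $2N$ in absolute value. We average $\lceil32\ell N^6\rceil$ independent copies and subtract $N^{-2}/2$. The target interval is $[\mu-N^{-2},\,\mu]$.

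By Hoeffding's inequality, each estimate misses its target interval with probability at most $2e^{-\ell}$. For the analysis, we *correct* every estimate by moving it to the nearest point of its target interval. The actual algorithm cannot make these corrections, and we remove them in the proof of Theorem 1.

**Lemma 2.** Using corrected estimates, any surrogate of size $N\ge N_*$ and defect $\Delta\le1$ can be transformed into a surrogate of size $N^{5/6}$ and defect at most $\Delta+32/\eta$.

Generating one new transition, or the new initial state, takes at most $(\ell N)^c$ old transitions, estimates, runs of the coarse routine and other operations in total. Here $c$ is an absolute constant.

**Proof.** We make four transformations. In each of them, unprimed symbols refer to the surrogate produced by the preceding one.

*Step 1: raise the payoffs.* Label each state with a value estimate $\hat V_t$ at $s_t$, and set
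$$L'_t=\max\{L_t,\hat V_t\},\qquad Y'_t=Y_t+L'_t-L_t.$$
The process $U$ is unchanged, and $0\le g'_t\le\eta$. Since $0\le Y'_t-Y_t\le g_t\le N$, the defect does not increase, and the increments of $Y'$ are at most $2N$ in absolute value. The remaining steps do not alter the number $L$ carried by any state, so $0\le g_t\le\eta$ from now on.

*Step 2: make the increments small.* Let $d_t=\mathbb E_t(Y_{t+1}-Y_t)$. Label the state at time $t<n$ with a mean estimate $\hat d_t$ of $d_t$, and set
$$Y'_0=Y_0,\qquad Y'_{t+1}=Y'_t+\max\{\hat d_t,-\eta\}.$$
Since $U$ is a supermartingale, $\hat d_t\le d_t\le g_t-\mathbb E_tg_{t+1}$. The right side lies in $[-\eta,\eta]$, and therefore
$$-\eta\le Y'_{t+1}-Y'_t\le g_t-\mathbb E_tg_{t+1}\le\eta.$$
Thus $Y'+g$ is a supermartingale, and the increments of $Y'$ are at most $\eta$ in absolute value. For every old stopping time $\tau$,
$$\mathbb EY'_\tau\ge\mathbb E\Big[Y_0+\sum_{t<\tau}d_t\Big]-\frac1N=\mathbb EY_\tau-\frac1N.$$
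The defect grows by at most $1/N$.

*Step 3: make the total range small.* Let $m=\lceil N^{1/3}\rceil$. Choose deterministic block ends $0=b_0<\dots<b_r=n$ with spacings at most $m$ and with $r\le m^2$.

For $b_j\le t\le b_{j+1}$, put
$$h^j_t=\mathbb E_t(Y_{b_{j+1}}-Y_t),$$
so that $|h^j_t|\le m\eta$. Define a martingale $M$ by $M_0=0$ and, for $b_j\le t<b_{j+1}$,
$$M_{t+1}-M_t=\mathbb E_{t+1}Y_{b_{j+1}}-\mathbb E_tY_{b_{j+1}}.$$
The corresponding increment of $Y-M$ is $h^j_t-h^j_{t+1}$.

At time $t+1$, we can sample a variable with this mean by running one continuation from time $t$ and one from time $t+1$ to the end of the block. That variable is bounded by $2m\eta\le2N$. Attach a mean estimate of $h^j_t-h^j_{t+1}$ as a label, and use it as the increment $Y'_{t+1}-Y'_t$, starting from $Y'_0=Y_0$. Then
$$Y'=Y-M-W,$$
where $W$ is adapted and nondecreasing, with $W_0=0$ and $W_n\le1/N$. Hence $Y'+g=U-M-W$ is a supermartingale, and $\mathbb EY'_\tau\ge\mathbb EY_\tau-1/N$ for every old stopping time $\tau$.

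Let $\tau$ be optimal for $Y$, so that $\mathbb EY_\tau\ge v-2$. We show that $Y'$ moves little before $\tau$. Define
$$A_j=\sum_{i<j}\big(U_{b_i}-\mathbb E_{b_i}U_{b_{i+1}}\big),\qquad J_j=\sum_{i<j}\big(g_{b_{i+1}}-\mathbb E_{b_i}g_{b_{i+1}}\big).$$
The process $A$ is nondecreasing. The process $J$ is a martingale with increments at most $\eta$ in absolute value. The Doob decomposition of $U$ along the block ends is
$$U_{b_j}=v-A_j+M_{b_j}+J_j.\tag{4}$$

Let $\nu$ be the first index with $b_\nu\ge\tau$. This is a stopping time for the sequence of block ends. By (4) and the bound on the increments of $Y$,
$$\mathbb EA_\nu=v-\mathbb EU_{b_\nu}\le v-\mathbb EY_{b_\nu}\le2+m\eta.$$
Doob's $L^2$ inequality gives $\mathbb E\max_j|J_j|\le2\eta\sqrt r\le2m\eta$.

Equation (4) also gives
$$(Y-M)_{b_j}-Y_0=-A_j+J_j+g_0-g_{b_j}.$$
Within block $j$, the process $Y-M$ differs from its value at $b_j$ by $h^j_{b_j}-h^j_t$, which is at most $2m\eta$ in absolute value. Combining these bounds,
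$$\mathbb E\max_{t\le\tau}|Y'_t-Y_0|\le(2+m\eta)+2m\eta+\eta+2m\eta+1\le6m\eta.\tag{5}$$

Put $B=m\eta^3$. Let $\kappa$ be the first time that $|Y'_t-Y_0|>B$, or $n$ if there is none. Freeze $s_t$, $L_t$ and $Y'_t$ from time $\kappa$ onward. This preserves (2).

By (5) and Markov's inequality, $\mathbb P(\tau>\kappa)\le6/\eta^2$. By (3), the whole of Step 3 therefore adds at most $1/N+6/\eta$ to the defect. The increments of $Y'$ are at most $2m\eta+1\le B$ in absolute value, so the frozen payoffs lie in $[Y_0-2B,\,Y_0+2B]$.

*Step 4: thin the process.* Apply Lemma 1 with $D=4B$ and $K=\lceil B\eta\rceil$, and take the thinned process of length $n'=\lfloor N^{5/6}\rfloor$. Optional sampling preserves (2). Restricting to marked times costs at most $8/\eta$.

Since $m\le2N^{1/3}$ and $\eta^{10}=N^{1/6}$,
$$K^2\le16N^{2/3}\eta^8=16N^{5/6}/\eta^2.$$
By Lemma 1(a), the probability of more than $n'$ marked times after 0 is at most $16/\eta^2$. By (3), cutting at $\sigma_{n'}$ costs at most $16/\eta$.

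The resulting surrogate has length at most $N^{5/6}$, satisfies $g_t\le\eta$, and has increments at most $4B\le N^{5/6}$. Its defect exceeds $\Delta$ by at most $2/N+30/\eta\le32/\eta$.

In each of the four steps, one transition or initialization takes $(\ell N)^{O(1)}$ transitions of the preceding surrogate, estimates, coarse runs and other operations. For Step 4 this is the worst-case bound of Lemma 1(c). Multiplying the four bounds completes the proof. ∎

### D. A Polynomial Bound on the Cost

**Theorem 1.** There are absolute constants $C$ and $p$ and an algorithm with the following property. For every process of length $T$, every state $x$, and all $\varepsilon,\alpha\in(0,1)$, the algorithm returns $\hat V$ with
$$\mathbb P\big(|\hat V-V(x)|>\varepsilon\big)\le\alpha,$$
at cost at most
$$C\,T\,\varepsilon^{-p}\log(2/\alpha).\tag{6}$$

**Proof.** We first construct a routine $\mathrm{Est}(\delta)$ that, from any state, has error at most $\delta$ with probability at least $3/4$. For $\delta\ge1/2$ it returns $1/2$. For smaller $\delta$ it uses only routines $\mathrm{Est}(\delta')$ with $\delta'\ge2\delta$, which we may assume by induction to be correct.

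*Construction.* Put
$$N_0=\max\{T,1/\delta,N_*\},\qquad N_{i+1}=N_i^{5/6},\qquad\eta_i=N_i^{1/60}.$$
Let $I$ be the first index with $N_I\le N_*$. For $i<I$ we have $\eta_i>2^{12}$ and $\eta_i\ge4\eta_{i+1}$. Hence
$$\sum_{i<I}\frac1{N_i}\le\sum_{i<I}\frac1{\eta_i}\le2^{-11}.\tag{7}$$

Surrogate 0 is the original process in units of $\delta$. For $i<I$, *stage $i$* applies Lemma 2 to surrogate $i$ to define surrogate $i+1$, with a parameter $\ell_i$ chosen below. Its coarse routine is $\mathrm{Est}(\delta N_i^{1/120})$, run on the original process. In units of $\delta$, this routine has accuracy $\sqrt{\eta_i}\le\eta_i/2$, as required. By (7), all the defects are at most $1/64$. Transitions of each surrogate are generated only when requested.

Surrogate $I$ has constant size, and we solve it by a random tree as in [5]. Draw its initial state, and give every nonterminal node $R=(64N_*^3)^2$ independent children. Evaluate (1) on this tree, with payoffs $Y$ and with averages in place of expectations. Return the value at the root, converted back to the original units.

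*Accuracy with corrected estimates.* Let $w$ be the optimal value of surrogate $I$ given its initial state. By (2) we have $w\le v$, and $\mathbb E(v-w)$ is the defect, which is at most $1/64$.

All payoffs of this surrogate, and hence all its optimal values, lie within $N_*^2$ of $Y_0$. Taking a maximum with the payoff does not enlarge an error. Each level of the tree therefore adds at most $N_*^2/\sqrt R$ to the mean absolute error. The root value differs from $w$ by at most $N_*^3/\sqrt R=1/64$ in mean. By Markov's inequality, it differs from $v$ by more than 1 with probability at most $1/32$.

*Counting the work of each stage.* The number of requests and operations made by the tree is bounded by an absolute constant $C_0$. Choose an absolute constant $P\ge12c$ so large that
$$2^P\ge C_0,\qquad 2^{P/6-2c}\ge(3P)^c,$$
where $c\ge1$ is the constant of Lemma 2. Set $\ell_i=\lceil2PN_i\rceil$.

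We claim that surrogate $i$ receives at most $N_i^P$ requests during the entire run. This count treats each run of a coarse routine as a single operation. The claim holds for $i=I$, because $N_I\ge2$. If it holds for $i+1$, then by Lemma 2 the total number of requests, estimates, coarse runs and other operations made by stage $i$ is at most
$$N_{i+1}^P(\ell_iN_i)^c\le N_i^{5P/6}(3PN_i^2)^c\le N_i^P.\tag{8}$$
This proves the claim.

*Removing the corrections.* The actual routine omits all corrections. If a payoff then falls outside the interval used in Step 4, it is assigned to the nearest cell. All loops have deterministic bounds, so (8) still holds.

Run the actual and corrected routines with the same randomness. They agree unless some estimate in the corrected run misses its target interval before correction. Given the past of that run, an estimate at stage $i$ misses with probability at most $2e^{-\ell_i}$. By (7) and (8), the probability of any miss is at most
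$$\sum_{i<I}2N_i^Pe^{-2PN_i}\le\sum_{i<I}\frac1{N_i}\le2^{-11}.$$
Thus $\mathrm{Est}(\delta)$ fails with probability at most $1/32+2^{-11}<1/4$, which completes the induction.

*Total cost.* Let $Q(\delta)$ be the worst-case cost of $\mathrm{Est}(\delta)$ over all starting states. For $\delta<1/2$, inequality (8) gives
$$Q(\delta)\le C_1(T/\delta)^P+\sum_iN_i^P\,Q\big(\delta N_i^{1/120}\big),$$
with $C_1$ absolute. The sum is over those $i<I$ with $\delta N_i^{1/120}<1/2$. The other coarse runs have constant cost and are included in the first term.

Put $p_0=120(P+1)$. Suppose inductively that $Q(\delta')\le2C_1T^P\delta'^{-p_0}$ for the arguments $\delta'$ in the sum. By (7), the sum is then at most
$$2C_1T^P\delta^{-p_0}\sum_{i<I}N_i^{-1}\le C_1T^P\delta^{-p_0}.$$
It follows that
$$Q(\delta)\le2C_1T^P\delta^{-p_0}.\tag{9}$$

*Linear dependence on $T$.* Apply Lemma 1 to the given process started at $x$, with $D=1$ and $K=\lceil8/\varepsilon\rceil$. Take the thinned process of length $n'=\lceil4K^2/\varepsilon\rceil=O(\varepsilon^{-3})$.

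Restricting to marked times loses at most $\varepsilon/4$. Cutting at $\sigma_{n'}$ loses at most $K^2/n'\le\varepsilon/4$. The optimal value of the thinned process therefore lies in $[V(x)-\varepsilon/2,\,V(x)]$.

Run $\mathrm{Est}(\varepsilon/2)$ with this thinned process in the role of the original one. By (9), it uses $O(\varepsilon^{-3P-p_0})$ thinned transitions and other operations. By Lemma 1(c), each transition has conditional expected cost $O(T\varepsilon^{-2})$.

Abort the run if its cost exceeds twenty times the resulting bound on its expectation. It still succeeds with probability at least $0.7$. The median of $O(\log(2/\alpha))$ independent runs then satisfies (6). ∎

### E. Reducing the Termination Errors

Thinning also lets a learner skip most of the decisions in Rule III.

**Rule IV**: *Mark the real trajectory as it unfolds, with $K$ and $n'$ as in the last part of the proof of Theorem 1. Apply Rule III to the resulting thinned process, with tolerance $\varepsilon/4$.*

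From now on we enlarge the absolute constant $p$ when necessary.

**Theorem 2.** For every process with a given initial state, and all $\varepsilon,\alpha\in(0,1)$, the following hold.

(a) Rule III can be run at cost $O(T\varepsilon^{-p}\log(2T/\alpha))$ per decision so that, with probability at least $1-\alpha$, it terminates neither prematurely nor late. Its expected payoff is at least $V_0-\varepsilon-\alpha$.

(b) Rule IV can be run at total expected cost $O(T\varepsilon^{-p})$ so that its expected payoff is at least $V_0-\varepsilon$.

**Proof.** For (a), compute each $\hat V_t$ by Theorem 1, with accuracy $\varepsilon/2$ and failure probability $\alpha/T$. Let $\tau^\circ$ be the termination time obtained when each estimate is moved to the nearest point of $[V_t-\varepsilon/2,\,V_t+\varepsilon/2]$. The actual termination time equals $\tau^\circ$ with probability at least $1-\alpha$.

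If $V_t=Z_t$, the corrected rule stops, so $\tau^\circ\le\tau^*$. When it stops, $Z_{\tau^\circ}\ge V_{\tau^\circ}-\varepsilon$. Thus it makes neither error. Since $V$ is a martingale up to $\tau^*$,
$$\mathbb EZ_{\tau^\circ}\ge\mathbb EV_{\tau^\circ}-\varepsilon=V_0-\varepsilon.$$
Payoffs lie in $[0,1]$, so the actual rule loses at most a further $\alpha$.

For (b), thinning loses at most $\varepsilon/2$. Part (a), applied to the thinned process with tolerance and failure probability both equal to $\varepsilon/4$, loses at most a further $\varepsilon/2$. It uses a number of thinned transitions and other operations that is polynomial in $1/\varepsilon$. Each such transition, and the marking of the real trajectory, has expected cost $O(T\varepsilon^{-2})$. ∎

We next treat the two types of error raised in [1]. Let *success* be any event that can be read from $X_T$, such as the event that the positive rewards outnumber the negative ones. A *test* chooses a stopping time $\tau$ and then declares success or failure. A false declaration of success is a Type I error, and a false declaration of failure is a Type II error. For weights $w_1,w_2,w_3\in[0,1/2]$, the *risk* of a test is
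$$w_1\,\mathbb P(\text{Type I error})+w_2\,\mathbb P(\text{Type II error})+w_3\,\mathbb E\tau/T.$$

**Corollary 1.** For every process, a test whose risk is within $\varepsilon$ of the minimum can be run at expected cost $O(T^2\log(2T)\,\varepsilon^{-p})$.

**Proof.** Let $\pi_t=\mathbb P(\text{success}\mid X_t)$. Label each state with the frequency $\hat\pi_t$ of success among $O(\varepsilon^{-2}\log(2T))$ continuations. By Hoeffding's inequality, this number can be chosen so that $\mathbb E\max_t|\hat\pi_t-\pi_t|\le\varepsilon/2$.

Apply Rule IV, with accuracy $\varepsilon/2$, to the payoffs
$$Z_t=1-\min\{w_1(1-\hat\pi_t),\ w_2\hat\pi_t\}-w_3t/T,$$
and declare the verdict that attains the minimum. The risk of any test is the expectation of $w_3\tau/T$ plus $w_1(1-\pi_\tau)$ or $w_2\pi_\tau$, according to its verdict. Replacing $\pi$ by $\hat\pi$ changes this by at most $\varepsilon/4$. The excess risk is therefore at most $\varepsilon/2+2\cdot\varepsilon/4$. Each labelled transition costs $O(T\varepsilon^{-2}\log(2T))$, which gives the stated cost. ∎

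A learner may also suspend one process in favor of another. Consider $n$ independent simulable processes with countable state spaces and no final time. At each step one process is advanced. This earns an observable reward $r(x)\in[0,1]$ determined by its current state, and rewards are discounted by $\gamma<1$.

**Corollary 2.** An allocation policy whose expected discounted reward is within $\varepsilon$ of the optimum can be run at a cost per step that is polynomial in $n$, $1/\varepsilon$ and $1/(1-\gamma)$.

**Proof.** The Gittins index $G(x)\in[0,1]$ is the zero of
$$\phi_x(\lambda)=\sup_{\tau\ge1}\mathbb E\Big[\sum_{t<\tau}\gamma^t\big(r(X_t)-\lambda\big)\ \Big|\ X_0=x\Big].$$
We use Glazebrook's bound [17]: the loss of any policy is at most $(1-\gamma)^{-1}\mathbb E\sum_{t\ge0}\gamma^tD_t$, where $D_t$ is the largest current index minus the index of the chosen process.

Put $\theta=\varepsilon(1-\gamma)^2/5$. Truncate the horizon so that the omitted discounted rewards total at most $\theta/2$. Exclude $\tau=0$ by giving it the payoff $-1/(1-\gamma)$, and rescale the payoffs to $[0,1]$. Theorem 1 then estimates $\phi_x(\lambda)$ to within $\theta$ at polynomial cost. Do this for all current states and all multiples $\lambda$ of $\theta$ in $[0,1]$, with total failure probability $\theta$.

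Let $\hat G(x)$ be the largest such $\lambda$ whose estimate is at least $-\theta$, or 0 if there is none. The function $\phi_x$ decreases at rate at least 1, so accurate estimates give $|\hat G(x)-G(x)|\le2\theta$. Advancing the process with the largest $\hat G$ thus gives $\mathbb ED_t\le5\theta$, and the loss is at most $\varepsilon$. ∎

## III. RESULTS INTERPRETATION

Table I compares guarantees for estimating the optimal value with constant success probability.

TABLE I. COST OF ACCURACY $\varepsilon$ FOR GENERAL STATE SPACES

| Method | Cost | Limitation |
|---|---|---|
| Random trees [5][6] | $(T/\varepsilon)^{O(T)}$ | exponential in $T$ |
| Nested multilevel estimators [8][9] | close to $\varepsilon^{-2}$ for fixed $T$ | constants exponential in $T$ |
| Multilevel fixed points [10] | polynomial in $1/\varepsilon$ | exponent depends on the discount |
| Dual expansion [11] | $e^{O(\varepsilon^{-2})}T^{O(1/\varepsilon)}$ | exponential in a power of $1/\varepsilon$ |
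| Theorem 1 | $O(T\varepsilon^{-p})$ | $p$ is absolute but very large |

The next statement shows that neither the factor $T$ nor the use of checkpoints can be removed in our access model.

**Theorem 3.** Consider algorithms that observe states only through their payoffs, and that must estimate $V_0$ to within $\varepsilon<1/8$ with probability at least $3/4$.

(a) Every such algorithm makes $\Omega(T/\varepsilon^2)$ calls in the worst case.

(b) If the algorithm can only draw independent complete runs from $X_0$, no number of runs suffices, even for $T=2$.

**Proof.** For (a), let the first transition draw a hidden bit with mean $1/2+2\varepsilon$ or $1/2-2\varepsilon$. Let the payoff be zero before time $T$ and equal to this bit at time $T$. Then $V_0$ is the mean of the bit. Distinguishing the two means requires $\Omega(\varepsilon^{-2})$ independent bits, and observing each new bit takes $T$ calls.

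For (b), let $Z_0=0$ and $Z_1=1/2$, and let $Z_2$ be a fair bit. If the bit is already determined by $X_1$, then $V_0=3/4$. If it is drawn at time 2, then $V_0=1/2$. Complete runs have the same payoff distribution in both cases. ∎

Theorem 1 is specific to the choice between continuing and stopping. With two unrestricted actions at every step, a single reward can be hidden among $2^T$ action sequences, and exponentially many calls are needed [6].

The assumptions of a finite horizon and bounded payoffs are easily relaxed.

- For discounted payoffs $\gamma^tZ_t$ with no final time, truncating at $T=\lceil\log(1/\varepsilon)/(1-\gamma)\rceil$ changes the value by at most $\varepsilon$. The cost is then linear in $1/(1-\gamma)$, and the exponent of $1/\varepsilon$ does not depend on $\gamma$.
- For real payoffs with $\mathbb E\max_tZ_t^2\le1$, clipping to $[-1/\varepsilon,1/\varepsilon]$ changes the value by at most $\varepsilon$. The cost is then $O(T\varepsilon^{-2p})$. This covers path-dependent Bermudan options in any dimension, which motivated [11].

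We report no simulation experiments. The constants in the proof, including $p$, are astronomically large. The theorems classify the complexity of the problem and do not yet give a practical algorithm.

## IV. CONCLUSIONS AND FUTURE WORK

Any learning process that can be simulated from checkpoints can be terminated almost optimally, at a cost that is linear in its length and polynomial in the inverse accuracy. The rules use nothing about the learning algorithm or its state space. Premature and late termination can both be made arbitrarily unlikely, and the best weighted balance of Type I errors, Type II errors and learning time can be approached at polynomial cost.

The main remaining question is the best exponent of $1/\varepsilon$. Theorem 3 shows that it is at least 2, and Theorem 1 shows that it is finite. It would also be useful to find a version of Lemma 2 with practical constants, and to determine whether the method extends to stopping games between two players.
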